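# Races for Noisy Optimization: Optimal Runtime on Every Monotone Transformation of the Sphere, and the Limits of Racing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request at $x$ returns 1 with probability $g(\|x-t\|)$, where $t\in\mathbb R^D$ is unknown. For every nondecreasing $g$, every dimension and every precision, we give a formula for the optimal number of requests, exact within logarithmic factors. An algorithm based on races attains it. We then measure two limits of this result. If $g$ is unknown, a problem of complexity $N$ can require $N^{3/2}$ requests. Beyond the Euclidean sphere, it can cost $N^{3/2}$ to every race-based algorithm. Both exponents are exact.

## 1 Introduction

A noisy fitness function can be handled by evaluating each point many times, or by evaluating many points once. Which is better is an old question: [13] favors the first option and [2, 10] the second. Races [14] refine the first option, by re-evaluating a point only until some statement about it is statistically certain.

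Rolet and Teytaud [18] analyzed races on binary outcomes of mean $\|x-t\|$. For precision $\epsilon$, they proved a lower bound $\Omega(\log(D)/\epsilon)$, and an upper bound $O(\log(1/\epsilon)/\epsilon)$ in fixed dimension. They concluded in favor of races. They left open the dependence on $D$, and the case of a mean $g(\|x-t\|)$ with an arbitrary increasing $g$.

Later results concern particular shapes: power laws in [8, 9], quadratics in [19], and convex functions with vanishing noise in [20]. The closest work for a general $g$ is [17], on ridge functions $g(\langle x,t\rangle)$ with Gaussian noise. It identifies a costly initial phase and bounds its length by integrals along the run. Its upper and lower bounds agree for some functions $g$, but not in general. Regarding re-evaluation itself, [1] gives general upper bounds, and [11, 16] compare specific algorithms.

Our contributions are the following:

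- We define an explicit sum $\Gamma(g,D,\epsilon)$ and prove that every algorithm needs $\Gamma$ requests, within logarithmic factors. The function $g$ may have jumps and plateaus, and the variance may vanish.
- We match this bound with races. Hence, for no $g$ can a population-based method gain more than logarithmic factors.
- We show that not knowing $g$ raises the complexity to the power $3/2$ in the worst case.
- We show that, over arbitrary families of fitness functions, restricting to races also raises it to the power $3/2$ in the worst case.

Throughout, $\kappa$ and $C$ are positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, and $B(z,\rho)$ is a ball.

Section 2 proves the lower bound and Section 3 the matching upper bound. Section 4 treats an unknown $g$, and Section 5 general families.

## 2 Lower bounds

Let $g:[0,\infty)\to[0,1]$ be nondecreasing, and let $t\in B(0,1)$ be unknown. An algorithm adaptively requests points $x\in\mathbb R^D$. Each request returns an independent Bernoulli variable of mean $f(x,t)=g(\|x-t\|)$.

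For $0<\epsilon\le1/2$, let $N^*(g,D,\epsilon)$ be the least $N\ge2$ such that some randomized algorithm with $N$ requests outputs a point within $\epsilon$ of $t$, with probability at least $2/3$ for every $t$. This algorithm may depend on $g$.

We measure fitness by the *angle* $\varphi(x)=\arcsin\sqrt{f(x,t)}$, which accounts for the variance. Thus
$$\varphi(x)=F(\|x-t\|^2),\qquad F(v)=\arcsin\sqrt{g(\sqrt v)}.$$

For a squared distance $q\in(0,1]$, write $\sigma^2=q/D$ and $q'=q-\sigma^2/16$. Define
$$J_{\rm well}(q)=\sup_{0\le v<q'}\ (v/q)^{D/2}\,\big(F(q')-F(v)\big)^2,$$
$$J_{\rm slope}(q)=\sup_{a\ge1/2}\Big(F\big(q+(a^2-\tfrac a2)\sigma^2\big)-F\big(q+(a^2-a)\sigma^2\big)\Big)^2,$$
and $J=\max(J_{\rm well},J_{\rm slope})$. The first term measures progress by falling into a region of better fitness. The second measures progress by detecting a slope with mutations of length $a\sigma$.

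Finally, let $q_k=(1-\frac1{16D})^k$, let $K$ be the first index with $q_K\le\epsilon^2$, and set
$$\Gamma(g,D,\epsilon)=\sum_{k=0}^{K-1}\frac1{J(q_k)}.$$

**Theorem 1.** *Assume $N^*(g,D,\epsilon)\le N$, and let $m(q)=D\min(3,1/q-1)$. Then for all $q\in(\epsilon^2,1]$,*
$$J(q)\ \ge\ \kappa\,\frac{1+m(q)}{N\ln^3N}.\tag{1}$$
*Consequently, $\Gamma(g,D,\epsilon)\le CN\ln^3(N)\ln(D/\epsilon)$.*

**Remark.** The difficulty is the factor $m(q)$. A two-point argument misses it. Arguments based on derivatives fail, because an algorithm can place its requests exactly on a jump of $g$. The posterior law of $t$ is also hard to control, since it need not be log-concave. Step 4 below avoids these obstacles by conditioning on a random half of the coordinates of $t$.

**Examples.** Evaluating $J$ gives the following orders, with constants depending only on $p$.

| $g(r)$ | $\Gamma(g,D,\epsilon)$ |
|---|---|
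| $\frac12\min(1,(r/2)^p)$ | $D^2/\epsilon^{\min(p,2)}$ |
| $\frac14+\frac14\min(1,(r/2)^p)$ | $D^2/\epsilon^{\min(2p,2)}$ |
| $\min(1,r^p)$, with $p\ge1$ | $D^{3/2}/\epsilon$ |
| $\frac14+\delta\,\mathbf 1_{r\ge r_0}$, with $\delta\le\frac12$ and $r_0\ge\epsilon$ | $(r_0^{-D}+D\ln\frac1\epsilon)/\delta^2$ |

The third function is an example from [18]. Its best requests lie at distance almost 1 from $t$, where the variance vanishes again. The last row describes the transition from polynomial to exponential complexity.

**Proof of Theorem 1.** Fix $q$, and write $J=J(q)$ and $m=m(q)$. Put
$$Q=\min(1,4q)=q+m\sigma^2 .$$
Then $4\epsilon^2\le Q\le4D\sigma^2$.

**1. Bounded likelihood ratios.** Let $\eta=1/(10N)$ and clip $F$ to $[\eta,\pi/2-\eta]$. This does not increase $J$. It changes each Bernoulli mean by at most $\eta^2$, so the algorithm still succeeds with probability at least $0.65$. By Appendix A, two Bernoulli laws with angles $\varphi,\psi$ in this interval satisfy
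$$\mathrm{KL}\le\Lambda(\varphi-\psi)^2,\qquad \Lambda=2+\ln(1/\sin^2\eta)=O(\ln N).\tag{2}$$

**2. A coarse Lipschitz property.** For $V\ge q-\sigma^2/4$, define $y(V)\ge0$ by
$$V=q-\sigma^2/4+\sigma^2y(V)^2.$$
The window of $J_{\rm slope}$ with $a=y+\frac12$ starts at coordinate $y$ and ends between $y+\frac14$ and $y+\frac12$. Chaining such windows and using monotonicity gives
$$|F(V)-F(V')|\le\sqrt J\,\big(1+4|y(V)-y(V')|\big).\tag{3}$$

**3. The cost of the first bit.** We show that
$$J\ge\kappa/(N\ln^2N).\tag{4}$$

Draw $t$ uniformly in $B(0,\sqrt Q)$. Fix $x$, with direction $\hat x$ (zero if $x=0$). Put $V=\|x-t\|^2$, $\bar V=\max(V,q')$ and $V_0=Q+\|x\|^2$.

First consider $Z=F(\bar V)-F(V)$. Comparing volumes gives $P(V\le v)\le(v/q)^{D/2}$. The definition of $J_{\rm well}$ therefore gives $P(Z\ge s)\le J/s^2$ for all $s>0$. Integrating,
$$EZ^2\le\eta^4+2J\ln\frac{\pi}{2\eta^2}.$$

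Next, $V_0\ge q'$ and $y(V_0)\ge\max(\frac12,\|x\|/\sigma)$. Hence
$$|y(\bar V)-y(V_0)|\le\frac{|V-V_0|}{\sigma^2y(V_0)}\le\frac{2(Q-\|t\|^2)}{\sigma^2}+\frac{2|\langle\hat x,t\rangle|}{\sigma}.$$
The right side has second moment at most $C$, because
$$E(Q-\|t\|^2)^2=\frac{8Q^2}{(D+2)(D+4)},\qquad E\langle\hat x,t\rangle^2\le\frac Q{D+2}.$$
With Eq. 3, we obtain for every $x$
$$E\big(F(V)-F(V_0)\big)^2\le2\eta^4+CJ\ln N.$$

Let $P_t$ be the law of the run. Let $P_{\rm ref}$ be its law when each request $x$ is answered with angle $F(Q+\|x\|^2)$. Under $P_{\rm ref}$, the run is independent of $t$. The chain rule and Eq. 2 give
$$E_t\,\mathrm{KL}(P_{\rm ref}\|P_t)\le0.001+CNJ\ln^2N.$$
Under $P_{\rm ref}$, the success probability is at most $(\epsilon^2/Q)^{D/2}\le1/2$. By Pinsker's and Jensen's inequalities, the left side is at least $2(0.15)^2$. This proves Eq. 4.

**4. The cost of $m$ bits.** Assume $m\ge C_0\ln N$, where $C_0$ is a large absolute constant. We show that
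$$J\ge\kappa m/(N\ln N).\tag{5}$$

Now draw $t$ uniformly in $\{\pm\sqrt{Q/D}\}^D$, and put $S(x)=\langle\hat x,t\rangle/\sigma$. Let $[s]$ be the projection of $s$ on $[-\sqrt m/2,\sqrt m/2]$, and define
$$\psi_x(s)=F\big(Q+\|x\|^2-2\sigma\|x\|\,[s]\big).$$
In the *censored run*, a request $x$ is answered with angle $\psi_x(S(x))$. This is the true angle whenever $|S(x)|\le\sqrt m/2$. Let $T$ be the transcript of the censored run, including the algorithm's coins.

*The transcript carries much information.* Let $\mathcal E$ be the event that a request or the output has $|S|>\sqrt m/2$. An output within $\epsilon\le\|t\|/2$ of $t$ has $S\ge\frac{\sqrt3}2\sqrt{D+m}$, so success implies $\mathcal E$. The true and censored runs can be coupled to agree until $\mathcal E$ occurs. Thus $P(\mathcal E)\ge0.65$ in the censored run.

If $t$ were independent of $T$, Hoeffding's inequality would give $P(\mathcal E)\le2(N+1)e^{-m/32}$. By data processing,
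$$I(t;T)\ge0.65\big(m/32-\ln(2N+2)\big)-\ln2\ge m/100.\tag{6}$$

*Half of it survives conditioning.* Let $A$ be a uniformly random subset of $\{1,\dots,D\}$, independent of $(t,T)$, and let $Y=(A,t_A)$. The coordinates of $t$ are independent, so for each fixed $A$,
$$I(t_A;T)\le\sum_{i\in A}I(t_i;T\mid t_1,\dots,t_{i-1}).$$
Averaging over $A$ gives $I(Y;T)\le\frac12I(t;T)$, a form of Shearer's inequality [7]. Therefore
$$I(t;T\mid Y)=I(t;T)-I(Y;T)\ge\tfrac12I(t;T).\tag{7}$$

*Given $Y$, each request carries little information.* Put $a=\|x\|/\sigma$. The argument of $F$ in $\psi_x(s)$ has
$$y^2=m+\tfrac14+a^2-2a[s]\ge(m+a^2)/2.$$
Thus $y$ is $\sqrt2$-Lipschitz in $s$, and Eq. 3 gives
$$|\psi_x(s)-\psi_x(s')|\le\sqrt J\,(1+6|s-s'|).$$

From $Y$, one can form the estimate $\tilde S(x)=\frac2\sigma\sum_{i\in A}\hat x_it_i$. Conditionally on $(t,T)$, its error at any requested point is $\sum_i\pm\hat x_it_i/\sigma$, with independent uniform signs. Its second moment is at most 4, however that point was chosen.

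Mutual information is at most the expected divergence to any prediction that depends only on the conditioning variables. At request $x_n$, predict the angle $\psi_{x_n}(\tilde S(x_n))$. The chain rule and Eq. 2 yield
$$I(t;T\mid Y)\le\Lambda\sum_{n=1}^NE\big(\psi_{x_n}(S(x_n))-\psi_{x_n}(\tilde S(x_n))\big)^2\le CN\Lambda J.$$
With Eqs. 6 and 7, this proves Eq. 5.

**5. Summation.** Eq. 1 follows from Eq. 4 if $m<C_0\ln N$, and from Eq. 5 otherwise. Moreover, $m(q_k)\ge\min(3D,k/16)$ and $K\le1+32D\ln(1/\epsilon)$. Hence
$$\sum_{k<K}\frac1{1+m(q_k)}\le C\ln(D/\epsilon),$$
which gives the bound on $\Gamma$. $\square$

## 3 Tightness: races match the lower bound

A *race* is a triple $(x;\lambda,\lambda')$ with $0\le\lambda<\lambda'\le\pi/2$. It returns a true statement among
$$\text{“high”}:\ \varphi(x)>\lambda,\qquad\qquad\text{“low”}:\ \varphi(x)<\lambda'.$$
Its *gap* is $\lambda'-\lambda$ and its *cost* is $(\lambda'-\lambda)^{-2}$.

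When both statements are true, a *referee* chooses the answer. The referee knows $t$ and the races played so far, but not the algorithm's private coins. A *race-based algorithm* accesses the fitness only through races, and its guarantee must hold for every referee. In other words, it relies only on what has been certified.

Races can be implemented by requests. With $n$ requests at $x$, the likelihood ratio test between $\lambda$ and $\lambda'$ gives a false statement with probability at most
$$\cos^n(\lambda'-\lambda)\le e^{-n(\lambda'-\lambda)^2/2}.$$
This follows from the Bhattacharyya bound and monotonicity in $\varphi(x)$. An algorithm of cost $B$ plays at most $3B$ races. It can thus be run with $O(B\ln(2+B))$ requests, at an additional risk of $0.1$.

Races also give *brackets*. If an interval contains $\varphi(x)$, a race at its two trisection points removes a third of it. A bracket of length at most $d\le1$ therefore costs $O(1/d^2)$. Refining brackets until two are disjoint produces a good point and a bad point, as in [18].

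**Sketch of Algorithm 1.** The algorithm keeps a ball $B(z,\sqrt{q_k})$ containing $t$. It draws offspring at the scale suggested by $J(q_k)$, and moves toward the first one declared low.

> **Algorithm 1.** Set $z=0$ and $L=10+\ln(5\Gamma)$. For $k=0,\dots,K-1$, with $q=q_k$:
>
> 1. Choose $v$ or $a$ whose term in the definition of $J(q)$ is at least $J(q)/2$.
>    - *Well case.* Set $v_1=v$, $v_2=q'$ and $p=(v/q)^{D/2}$. Offspring are uniform in $B(z,\sqrt{q-v})$.
>    - *Slope case.* Set $v_1=q+(a^2-a)\sigma^2$, $v_2=q+(a^2-\frac a2)\sigma^2$ and $p=1$. Offspring are $z+a\sigma u$, with $u$ uniform on the unit sphere.
> 2. Draw up to $\lceil CL^{3/2}/p\rceil$ independent offspring $x$, and play $(x;F(v_1),F(v_2))$ for each. Stop at the first answer “low”.
> 3. If there is such an answer, set $z\leftarrow x$ in the well case, and $z\leftarrow z+\sigma u/4$ in the slope case.
>
> Output $z$.

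**Related works.** Large mutations followed by small moves were studied in [4]. Enclosing an intersection of two balls in a smaller ball is the device of [6].

**Theorem 2.** *Assume $\Gamma=\Gamma(g,D,\epsilon)<\infty$. Algorithm 1 has the following properties.*

- ***Consistency:*** *with probability at least $0.9$, the output is within $\epsilon$ of $t$.*
- ***Rate:*** *its cost is $O(\Gamma\ln^{3/2}(2+\Gamma))$.*

*With Theorem 1, this gives, for $N^*=N^*(g,D,\epsilon)$,*
$$\frac{\kappa\,\Gamma}{\ln^3(N^*)\ln(D/\epsilon)}\ \le\ N^*\ \le\ C\,\Gamma\ln^{5/2}(2+\Gamma).$$

We first bound the probability of falling into a well. The freedom in $\rho$ will be used in Section 4.

**Lemma 1.** *Let $0<v<q$, $p=(v/q)^{D/2}$ and $L\ge\max(10,\ln(1/p))$. Assume $\|z-t\|^2\le q$ and*
$$\sqrt{q-v}\le\rho\le(1+1/L)\sqrt{q-v}.$$
*If $x$ is uniform in $B(z,\rho)$, then $P(\|x-t\|^2\le v)\ge\kappa p/\sqrt L$.*

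**Proof of Lemma 1.** The volume of the intersection of two balls is nonincreasing in the distance between their centers. So we may take $z=0$ and $t=\sqrt q\,e_1$. Put $s_0^2=1-v/q$, so that $Ds_0^2\le2L$. For $W$ uniform in the unit ball, Appendix A gives
$$P(W_1\ge s)\ge\kappa\,\frac{(1-s^2)^{(D+1)/2}}{1+s\sqrt D}\qquad(0\le s\le1).\tag{8}$$

Suppose $v\ge q/2$, and let $s=\rho/\sqrt q$. A point of $B(0,\rho)$ with $x_1\ge s\rho$ satisfies $\|x-t\|^2\le q-\rho^2\le v$. Moreover,
$$1-s^2\ge\frac vq\Big(1-\frac{5s_0^2}L\Big),\qquad \frac{5s_0^2}L\le\min\Big(\frac14,\frac{10}D\Big),\qquad s\sqrt D\le2\sqrt L.$$
Eq. 8 gives the claim.

Suppose $v<q/2$, so that $D\le4L$. A point of $B(t,\sqrt v)$ with $(t-x)_1\ge v/\sqrt q$ satisfies $\|x\|^2\le q-v$. By Eq. 8, these points occupy a fraction of $B(0,\rho)$ at least
$$\Big(\frac{\sqrt v}{\rho}\Big)^D\frac{\kappa s_0^{D+1}}{1+\sqrt D}\ \ge\ \frac{\kappa p}{\sqrt L}\,(1+1/L)^{-D}.$$
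The last factor is at least $e^{-4}$. $\square$

**Proof of Theorem 2.** Since $J\le\pi^2/4$, we have $K\le3\Gamma$ and $p\ge1/(5\Gamma)$. Assume $\|z-t\|^2\le q$ at the start of an iteration. We show that $\|z-t\|^2\le q'$ at its end, except with probability $1/(10K)$.

An answer “low” implies $\|x-t\|^2<v_2$. In the well case, this is the claim. In the slope case, the new center is $(1-\mu)z+\mu x$, with $\mu=1/(4a)\le1/2$. Its squared distance to $t$ is
$$(1-\mu)\|z-t\|^2+\mu\|x-t\|^2-\mu(1-\mu)a^2\sigma^2\ \le\ q-\frac{\sigma^2}8+\frac{\sigma^2}{16}=q'.$$

The claim can therefore fail only if $\|z-t\|^2>q'$ and no answer is “low”. An offspring with $\|x-t\|^2\le v_1$ forces that answer.

- In the well case, this has probability at least $\kappa p/\sqrt L$, by Lemma 1.
- In the slope case, it suffices that $\langle u,t-z\rangle\ge\sigma/2$. As $q'\ge15q/16$, this has probability at least $P(0.6\le\sqrt D\,u_1\le1)$. That number is positive for each $D$ and has a positive limit, so it is at least $\kappa$.

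For $C$ large enough, all offspring fail with probability at most $e^{-L}\le1/(10K)$. This proves consistency.

Iteration $k$ costs $O\big(L^{3/2}/(p(F(v_2)-F(v_1))^2)\big)=O(L^{3/2}/J(q_k))$. Summing over $k$ gives the rate. $\square$

## 4 Unknown transformations

Algorithm 1 uses $g$ to choose its mutations and thresholds. We now determine what this knowledge is worth.

**Theorem 3.**

*(a) There is a race-based algorithm which receives $D,\epsilon,N$ and $R\ge1$, but not $g$, and has cost $N^{3/2}\ln^{O(1)}(NDR/\epsilon)$. It reaches precision $\epsilon$ with probability at least $0.9$, for every nondecreasing $g$ that is constant on $[R,\infty)$ and has $N^*(g,D,\epsilon)\le N$.*

*(b) Let $M\ge2$ be an integer and $\epsilon=M^{-2}$. There are nondecreasing $g_1,\dots,g_M$, constant on $[2,\infty)$, with $N^*(g_j,D,\epsilon)=O(DM^2\ln^4(2DM))$. Any algorithm that reaches precision $\epsilon$ with probability $2/3$ for all $j$ and $t$ needs $\kappa M^3$ requests.*

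Taking $D$ fixed in (b) shows that the exponent in (a) is optimal, even among algorithms that do not use races.

**Proof of (a).** Let $L=\lceil C\ln(NDR/\epsilon)\rceil$, with $C$ large. We keep a point $z$, initially 0, and use the bisector rule of [18].

The procedure $\mathrm{Compare}(x,x',d)$ brackets both angles to length at most $d$. If the bracket of $x$ lies strictly below that of $x'$, it projects $z$ on the halfspace of points at least as close to $x$ as to $x'$. This halfspace contains $t$, so $\|z-t\|$ never increases. The projection necessarily takes place if $\varphi(x')-\varphi(x)>2d$.

> **Algorithm 2.** Repeat until the budget is spent, then output $z$. Draw $d\in\{1,\frac12,\dots,2^{-L}\}$ with probability proportional to $d^2$. Perform one of the following trials, each with probability $1/2$.
>
> *Ball trial.* Draw $\ln\rho$ uniformly in $[-L,1]$ and $x$ uniformly in $B(z,\rho)$. Call $\mathrm{Compare}(x,z,d)$.
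>
> *Line trial.*
> 1. Draw uniformly a unit vector $u$, a number $\ln h\in[-L,0]$ and a level $\lambda\in[0,\pi/2]$. Abandon the trial if $\lambda+d>\pi/2$.
> 2. Bisect between the inner end $40h$ and the outer end $40h+2R$. At the midpoint $s$, play $(z+su;\lambda,\lambda+d)$. Move the inner end to $s$ on “low”, and the outer end on “high”. Stop at length at most $h$, and call the midpoint $s_+$.
> 3. Obtain $s_-$ in the same way, with outer end $40h-2R$.
> 4. Call $\mathrm{Compare}(z+(s_+-3h)u,\ z+(s_--3h)u,\ d)$.

A trial costs $O(L/d^2)$, which is $O(L^2)$ in expectation.

Suppose $q=\|z-t\|^2>\epsilon^2$. We claim that the next trial decreases $q$ by at least $\sigma^2/32$, with probability at least $\kappa J(q)^{3/2}/L^3$. Choose a term of $J(q)$ that is at least $J(q)/2$, and let $\delta$ be its increment of $F$. By Eq. 1, the parameters required below lie in the sampled ranges.

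*Well case.* Here $p\delta^2\ge J(q)/2$, so Eq. 1 also gives $\ln(1/p)\le L$. With probability at least $\kappa\delta^2/L^2$, we perform a ball trial with $d\in(\delta/6,\delta/3]$ and with $\rho$ as in Lemma 1. Then $\|x-t\|^2\le v$ with probability at least $\kappa p/\sqrt L$.

In that event, $\varphi(z)-\varphi(x)\ge\delta>2d$, so $z$ moves to $(z+x)/2$. Its new squared distance to $t$ is at most $(q+v)/2\le q-\sigma^2/32$. The total probability is at least $\kappa J(q)/L^{5/2}$, which suffices.

*Slope case.* Let $b=\langle u,t-z\rangle$. With probability at least $\kappa\delta^2/L$, we perform a line trial with
$$b\in[0.6\sigma,\sigma],\qquad h\in[\sigma/56,\sigma/50],\qquad d\in(\delta/200,\delta/100].$$

On the line, $\|z+su-t\|^2=q-b^2+(s-b)^2$, so the angle is a nondecreasing function of $|s-b|$. In the coordinate $y$ of Section 2,
$$|s-b|=\sqrt{\sigma^2y^2+b^2-\sigma^2/4}.$$
The chosen window thus corresponds to an interval of values of $|s-b|$ that starts above $0.33\sigma$ and has length at most $\sigma/2\le28h$. Hence, for some $w\ge0.33\sigma$, the angles $\varphi_-$ at $|s-b|=w$ and $\varphi_+$ at $|s-b|=w+h$ differ by at least $\delta/28>2d$. Also $w<R$, since $g$ is constant beyond $R$.

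With probability at least $\kappa\delta$, we have $\lambda\in[\varphi_-,\varphi_+-d]$. Then races must answer “low” when $|s-b|\le w$, and “high” when $|s-b|\ge w+h$. The initial inner end is in the first region, as $|40h-b|\le0.3\sigma$. Both initial outer ends are in the second. It follows that
$$|s_+-(b+w)|\le2h,\qquad|s_--(b-w)|\le2h.$$

The first compared point therefore has angle at most $\varphi_-$, and the second has angle at least $\varphi_+$. Their bisector crosses the line at a coordinate at least $b-5h\ge\sigma/2$. The projection moves $z$ by at least $\sigma/2$, and so decreases $q$ by at least $\sigma^2/4$. This proves the claim.

After $k$ such decreases, $m(q)\ge\min(3D,k/32)$. At most $O(D\ln(1/\epsilon))$ decreases are needed. By Eq. 1, the expected number of trials is at most
$$CL^3(N\ln^3N)^{3/2}\sum_k\big(1+\min(3D,k/32)\big)^{-3/2}=N^{3/2}L^{O(1)}.$$
Markov's inequality, applied to the total cost, concludes. $\square$

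**Proof of (b).** Let $g_0(r)=\frac14+\frac18\min(r,2)$. Obtain $g_j$ by replacing $g_0$, on $I_j=[1+\frac{j-1}M,1+\frac jM)$, with its value at the left end.

Then $g_j$ has a jump of height $1/(8M)$ at a radius greater than 1. For every $q\le1$, some window of $J_{\rm slope}$ contains this jump. Thus $J(q)\ge\kappa/M^2$, and Theorem 2 gives the bound on $N^*$.

Now consider an algorithm with $n$ requests. Let $t_0=0$ and $t_1=3\epsilon e_1$, and let $P_{j,i}$ be the law of its run on $(g_j,t_i)$. Let $n_{j,i}$ be the expected number of requests with $\|x-t_i\|\in I_j$ under $P_{0,i}$. Some $j\ge1$ has $n_{j,0}+n_{j,1}\le2n/M$.

All means lie in $[\frac14,\frac12]$, so for this $j$,
$$\mathrm{KL}(P_{0,i}\|P_{j,i})\le Cn/M^3,\qquad \mathrm{KL}(P_{0,0}\|P_{0,1})\le Cn/M^4.$$
By Pinsker's inequality and the triangle inequality, $P_{j,0}$ and $P_{j,1}$ are at total variation distance at most $C\sqrt{n/M^3}$. Success on both requires a distance of at least $1/3$. $\square$

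## 5 Beyond the sphere: the cost of racing

We now allow any known family $f(x,t)$ with values in $[0,1]$, and any criterion of success.

**Theorem 4.**

*(a) For every family and every $\eta\in(0,1)$, an algorithm with $N$ requests can be turned into a race-based algorithm of cost at most $27N^{3/2}/\eta^2$. The success probability drops by at most $2\eta$ on every instance.*

*(b) For large $D$, there are a norm $\|\cdot\|_*$ on $\mathbb R^D$ and a nondecreasing $g$ with the following property. The unique minimizer $t\in\{\pm1\}^D$ of $g(\|x-t\|_*)$ can be found with probability $2/3$ using $O(D\ln D)$ requests. Every race-based algorithm doing so has cost at least $\kappa D^{3/2}/\sqrt{\ln D}$.*

**Related works.** The mechanism in (b) is that weak information on all coordinates gives more correlation with $t$ than exact information on a few. It comes from the counterexamples to query composition in [3, 12]. For Boolean inputs, [15] bounds the resulting gain by the logarithm of the input length.

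**Proof of (a).** To simulate a request at $x$, privately draw $\Theta\in[0,\pi/2]$ with $\sin^2\Theta$ uniform. Its density is at most 1. Refine the bracket of $\varphi(x)$ as long as it contains $\Theta$ and is longer than $d=\eta/\sqrt N$. Return 1 if $\Theta$ is below the midpoint of the last bracket, and 0 otherwise.

Consider the nested brackets that the referee would produce if refinement continued down to length $d$. Given the past, they are independent of $\Theta$. Their lengths are $l_j=\frac\pi2(2/3)^j$. The race on bracket $j$ costs $9/l_j^2$ and is played with probability at most $l_j$. A request therefore has expected cost at most
$$\sum_{j:\,l_j>d}9/l_j\le27/d.$$

Stopping early does not change the returned bit. Given the past, this bit is thus Bernoulli with an angle within $d$ of $\varphi(x)$. Its Bhattacharyya coefficient with a true request is at least $\cos d$. By induction, the coefficient between the simulated and true transcripts is at least $\cos^Nd$. Their total variation distance is at most
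$$\sqrt{1-\cos^{2N}d}\le d\sqrt N=\eta.$$

The total expected cost is at most $27N^{3/2}/\eta$. Aborting before the cost exceeds $27N^{3/2}/\eta^2$ loses at most another $\eta$. $\square$

**Proof of (b).** Let $\theta=4\sqrt{(\ln D)/D}$, and define
$$\|x\|_*=\max\Big(\frac{\|x\|_1}D,\frac{\|x\|_\infty}4\Big),\qquad
g(r)=\begin{cases}r/8&\text{if } r<1-\theta,\\[2pt] \frac12+4\theta\,(\min(r,3)-2)&\text{otherwise.}\end{cases}$$

**1. A population-based algorithm.** Evaluate each of the points $8e_1,\dots,8e_D$ once. The mean at $8e_i$ is $\frac12-\theta t_i$. Set $y_i=1$ if the outcome is 0, and $y_i=-1$ otherwise. Then $E[y_it_i]=2\theta$. By Hoeffding's inequality, $\langle y,t\rangle>\theta D$ with probability at least $1-D^{-8}$.

Call a vertex $x\in\{\pm1\}^D$ *inside* if $\langle x,t\rangle>\theta D$. Its fitness is at most $1/8$ if it is inside, and at least $3/8$ otherwise. So $O(\ln D)$ requests test this property with error at most $D^{-2}$.

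Walk from $y$ to $-y$, one coordinate at a time, to find an inside vertex $x$ with a neighbor that is not inside. Then $\theta D<\langle x,t\rangle\le\theta D+2$. Flipping $x_i$ leaves the inside set exactly when $x_i=t_i$. Thus $D$ further tests determine $t$.

**2. A referee.** Consider a race-based algorithm of cost at most $B=D/(64000\,\theta)$, and draw $t$ uniformly. Let $\bar x$ be the projection of $x$ on $[-1,1]^D$. Then
$$\frac{\|x-t\|_1}D=A(x)-\frac{\langle\bar x,t\rangle}D,\qquad A(x)=\frac1D\sum_i\max(1,|x_i|)\ge1.$$

Call $x$ *typical* if $|\langle\bar x,t\rangle|\le\theta D$. Let $\tilde\varphi(x)$ be the angle of $g(\max(A(x),\|x-t\|_\infty/4))$. A typical point lies on the second branch of $g$. The angle is a 2-Lipschitz function of the mean on $[\frac38,\frac58]$, so typical points satisfy
$$|\varphi(x)-\pi/4|\le16\theta,\qquad|\varphi(x)-\tilde\varphi(x)|\le8\theta^2.\tag{9}$$

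Call a race *coarse* if its gap is at least $40\theta$, and *fine* otherwise. Its *proxy* is $\pi/4$ if it is coarse, and $\tilde\varphi(x)$ if it is fine. The *prescribed answer* is “high” if the proxy is at least $(\lambda+\lambda')/2$, and “low” otherwise. The referee gives the prescribed answer whenever it is true.

Every affordable gap is at least $B^{-1/2}$, which exceeds $16\theta^2$ for large $D$. By Eq. 9, prescribed answers at typical points are true.

**3. Few coordinates are revealed.** Consider the *ideal run*, in which all answers are the prescribed ones. Coarse answers do not depend on $t$. Fine answers depend on it only through $\|x-t\|_\infty$.

To compute this norm, inspect the signs $t_i$ in order of decreasing $|x_i|$, and stop at the first $i$ with $x_it_i\le0$. There $|x_i-t_i|=|x_i|+1$, which no later coordinate can exceed. This inspects at most two new signs in expectation.

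There are at most $1600\theta^2B$ fine races. So at most $\theta D/20$ signs are inspected in expectation, and at most $\theta D/2$ with probability at least $0.9$.

Condition on the ideal run and its inspected signs, and assume this bound holds. The remaining signs are independent and uniform. By Hoeffding's inequality, each of the at most $3B+1$ raced or output points is atypical with probability at most
$$2e^{-\theta^2D/8}=2D^{-2}.$$

With probability $0.9-o(1)$, all these points are typical. The real run then coincides with the ideal run. Its output differs from $t$, because $t$ is not typical. $\square$

## 6 Conclusion

For every monotone transformation of the sphere, the complexity of noisy optimization is given, within logarithmic factors, by the single sum $\Gamma$. At each distance from the optimum, it is enough to choose between searching for a well and detecting a slope, and races do both at nearly optimal cost.

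This optimality has two limits. Without knowledge of $g$, finding the informative fitness level can raise the complexity from $N$ to $N^{3/2}$. In other geometries, relying only on certified statements can have the same effect, and a population evaluated once per point is polynomially better.

**Further work.** Our logarithmic factors are not optimized. Requests may lie anywhere in $\mathbb R^D$, and confining them to a bounded domain can change the answer. Theorems 3 and 4 give worst-case exponents. It remains open to describe all the norms for which races are optimal for every $g$.

## A Two elementary inequalities

*Eq. 2.* This type of comparison is classical [5]. For $r=s^2\ge0$,
$$r\ln r-r+1\le(2+\max(0,\ln r))(s-1)^2.$$
For $s\le1$, this says that $3-4/s+1/s^2-2\ln s\ge0$. That function vanishes at 1 and has derivative $-2(s-1)^2/s^3$. For $s\ge1$, it says that $2(2s-1)\ln s\le(3s-1)(s-1)$. This follows from $\ln s\le(s-1)/\sqrt s$ and $4s-2\le(3s-1)\sqrt s$.

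Apply the inequality to the likelihood ratio, which is at most $1/\sin^2\eta$, and integrate. Eq. 2 follows because
$$(\sin\varphi-\sin\psi)^2+(\cos\varphi-\cos\psi)^2\le(\varphi-\psi)^2.$$

*Eq. 8.* The density of $W_1$ is proportional to $(1-u^2)^{(D-1)/2}$. Substituting $u^2=s^2+(1-s^2)w^2$, and using $u\le s+w$, gives
$$P(W_1\ge s)\ge(1-s^2)^{(D+1)/2}\,E\Big[\frac{W_1}{s+W_1};\,W_1>0\Big].$$
It remains to note that $\inf_DP(\sqrt D\,W_1\ge1/2)>0$.
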